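# Not So Easy as ABCs: The Price of Q-Learning Updates on Stationary Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

ABCs (D'Amico-Wong, Zhang, Lanctot and Parkes, 2024) applies Boltzmann Q-learning updates to transitions that it detects as stationary and counterfactual regret updates to the rest. Given a perfect stationarity oracle, it is claimed to converge to a Nash equilibrium in two-player zero-sum games, with the rate left open. We show that this claim is false. In a game with 16 terminal histories, the average self-play policy almost surely fails to converge, under every regular temperature and exploration schedule. The failure persists for every regular Q-learning step size $\alpha_n=O(1/n)$. Larger step sizes face a trade-off: after $N$ iterations, the worst-case error is $\Omega(\sqrt{\alpha_N})$ in Markov decision processes and, for infinitely many $N$, $\Omega(1/\sqrt{N\alpha_N})$ in self-play. They therefore cannot beat $N^{-1/4}$, a rate that is attained on our instances.

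## 1 Introduction

A learner that recognizes the stationary parts of its environment might hope to solve them by cheap single-agent methods. ABCs (D'Amico-Wong et al., 2024) is built on this idea. It tests whether the outcome of each action keeps the same distribution over time, a property called *child stationarity*. It then uses Boltzmann Q-learning (BQL) where the test accepts and counterfactual regret minimization (CFR) where it rejects. Its authors state a Nash convergence theorem (their Theorem 4.5, restated as 4.4 in their appendix) and name two limitations: it needs a perfect oracle, and it gives no rate.

We determine what stands in the way of improving this theorem. A stationary transition can lead to a state whose value is changing, and a BQL update reports that change late. In self-play, the lag feeds an oscillation that is visible even in the *average* policy.

We first show that ABCs almost surely fails to converge in a variant of matching pennies with one forced move. This happens both with the perfect oracle and with the chi-squared detector. We then consider the natural repair, which shortens the lag by using a larger BQL step size $\alpha_n$. This makes the values noisier in Markov decision processes (MDPs), and we prove that, infinitely often,

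$$(\text{worst-case error in MDPs})\times(\text{worst-case error in games})\;\ge\;cN^{-1/2}.$$

BQL solves our MDPs at rate $N^{-1/2}$, and sampled CFR solves our games at the same rate. Matching both would require a product of order $N^{-1}$.

### 1.1 Related Work

The closest precedent for our trade-off is the analysis of stepwise V-learning by Liu et al. (2026). They pair a one-action state, whose estimate lags after the opponent switches behavior, with a noisy stationary instance. Their opponent is scripted. Ours is a second copy of the algorithm, so we must show that self-play sustains the harmful changes itself. Kovařík and Lisý (2020) prove that passing averaged values up the tree does converge in simultaneous-move games with otherwise perfect information. That parts of an imperfect-information game cannot be solved in isolation is well known (Burch et al., 2014).

A feedback delay $d$ costs $\sqrt{dN}$ regret against an adversary (Weinberger and Ordentlich, 2002). Such bounds do not transfer to self-play, where suitable algorithms have regret $O(d+1)$ (Esposito et al., 2026). Self-play lower bounds of order $\sqrt N$ are known for Hedge (Chen and Peng, 2020) and for delayed optimistic learning in unconstrained Euclidean matching pennies (Fujimoto et al., 2025). We obtain order $\sqrt{Nd_N}$ for sampled softmax play with a growing lag $d_N=1/\alpha_N$.

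Our proofs borrow the energy function of Bailey and Piliouras (2018) and Chetaev's classical method for proving instability. The first result is in the spirit of Pemantle (1990), but needs a direct proof because the vector field becomes discontinuous as the temperature falls.

## 2 Preliminaries

### 2.1 Finite Extensive-Form Games

We consider finite, undiscounted, two-player zero-sum games with perfect recall. An MDP is the special case of a fully observed game in which player 2 never moves. If $f$ is player 1's expected payoff, the *exploitability* of a joint policy $(\pi^1,\pi^2)$ is $\max_\sigma f(\sigma,\pi^2)-\min_\sigma f(\pi^1,\sigma)$.

We write $\mathrm{expl}_N$ for the exploitability of the average of the first $N$ policies. In our examples each player makes at most one real choice per play, so plain and reach-weighted averages agree.

### 2.2 The ABCs Algorithm

ABCs stores a visit count $m(s)$ and values $Q(s,a)$ at each infostate $s$, all initially zero. In iteration $n$ it freezes the policy

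$$\pi_n(a\mid s)\propto\exp\big(\tau_n\,m(s)\,Q(s,a)\big)$$

and makes an independent traversal for each player.

On visiting $s$, it increments $m(s)$ and draws a trajectory action from $(1-\epsilon_n)\pi_n+\epsilon_n\,\mathrm{Uniform}$. For every action $a$, it samples chance and the opponent until the player's next infostate $s'$ or the end of the game, and receives a reward $r$. In our games every such $s'$ has a single action, whose value we write $Q(s')$. Terminal values are zero. A detector then gives a verdict on $(s,a)$.

- **Accepted (stationary).** ABCs moves $Q(s,a)$ toward $r+Q_{\rm old}(s')$ with step size $\alpha_{m(s)}$. It visits $s'$ only if $a$ is the trajectory action.
- **Rejected (nonstationary).** ABCs visits $s'$. It then moves $Q(s,a)$, with step size $1/m(s)$, toward
$$r+Q_{\rm old}(s')+m(s')\big(Q_{\rm new}(s')-Q_{\rm old}(s')\big).$$

The published algorithm has $\alpha_m=1/m$. We normalize the last term, the correction, as in Appendix C of the source. It is always zero in our non-convergence example.

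**Definition 2.1.** A schedule is *regular* if:

- $\alpha_1=1$, $\alpha_n$ is nonincreasing, and $n\alpha_n$ is nondecreasing;
- $\tau_n>0$ is monotone, and $n\tau_n$ is nondecreasing;
- $\epsilon_n\in[0,1]$ converges.

This includes $\tau_n=1$, $\tau_n=n^{-1/2}$, arbitrarily slow cooling and exponentially fast cooling. It includes $\alpha_n=n^{-\omega}$ for $0\le\omega\le1$, and the step size $(H+1)/(H+n)$ of Jin et al. (2018).

### 2.3 Detecting Child Stationarity

The source's *perfect oracle* accepts $(s,a)$ at time $N$ if the exact law of the next history has the same average under $\pi_1,\dots,\pi_{\lfloor N/2\rfloor}$ as under $\pi_{\lfloor N/2\rfloor+1},\dots,\pi_N$. We let it accept when $N\le1$. Our proofs allow iteration $n$ to use either $N=n$ or $N=n-1$. The practical detector compares sampled outcomes from the two halves by a chi-squared test.

The source's convergence theorem concerns a *two-table* variant, which stores one value of $Q(s,a)$ for each verdict and uses the one currently in force. We use one table unless we say otherwise.

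## 3 Matching Pennies with Forced Moves

### 3.1 The Games

The game $\Gamma$ is played as follows.

1. Chance draws a fair bit $i$. Player 1 sees it, at infostate $I_i$, and chooses $a\in\{\pm1\}$.
2. If $(i,a)=(1,+1)$, player 1 makes a forced move at a further infostate $I'$.
3. Chance draws a fair bit $j$. Player 2 sees only $j$, at infostate $J_j$, and chooses $b\in\{\pm1\}$.

Player 1's payoff is:

| | $j=1$ | $j=0$ |
|---|---|---|
| $i=1$ | $2(a+2)b$ | $0$ |
| $i=0$ | $-4b$ | $a-b$ |

Let $x,x^0,y,y^0$ be the mean actions at $I_1,I_0,J_1,J_0$. The expected payoff is $(2xy+x^0-y^0)/4$. Thus $\Gamma$ is matching pennies together with one dominant choice for each player. With bars denoting averages over $N$ iterations,

$$\mathrm{expl}_N=\tfrac12\big(|\bar x_N|+|\bar y_N|\big)+\tfrac14\big(2-\bar x^0_N-\bar y^0_N\big).\tag{1}$$

The game $\Gamma'$ differs only in step 2. After $(i,a)=(1,+1)$, a fair coin selects either no forced move or a *long route* with two forced moves, at $I'$ and then $I''$.

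Each game has exactly one *deterministic pair*, the transition $I_1\to I'$ in $\Gamma$ and $I'\to I''$ in $\Gamma'$. This pair always produces the same next history and reward. Every other pair can end the game.

We write $\lambda\Gamma$ and $\lambda\Gamma'$ for the games with payoffs multiplied by $\lambda$. For the policies, this is equivalent to multiplying $\tau_n$ by $\lambda$.

### 3.2 Stationary Transitions vs. Stationary Values

In $\Gamma$, the two actions at $I_1$ are worth $3y$ and $y$. When $y$ rises, player 1 should move toward $a=+1$. However, the estimate of $3y$ passes through a second averaging step, while the estimate of $y$ does not. Her first response is therefore in the wrong direction. Control theorists call this an inverse response, and it is a standard cause of instability at high gain.

The example also locates the gap in the source's proof. Case 2 of that proof treats the continuation after a child-stationary pair as a separate game and concludes that the pair's value tends to the minimax value of that game. Here the continuation after $(I_1,+1)$ has minimax value $-3$, while its value at the equilibrium of $\Gamma$ is $0$. The infostate $J_1$ contains histories outside the continuation, so player 2 has no reason to minimize regret inside it.

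## 4 Unlearning our ABCs

### 4.1 Non-Convergence

Call a detector *sound on $\Gamma$* if it always accepts the deterministic pair and almost surely accepts each other pair only finitely often.

**Theorem 4.1.** *For every $K\ge1$ there is $c_K>0$ with the following property. For every regular schedule with $n\alpha_n\le K$ and every sound detector, ABCs on $\Gamma$, with one table or two, satisfies*

$$\limsup_{N\to\infty}\mathrm{expl}_N\ge c_K\qquad\text{almost surely.}$$

The proof is in Appendix B.

**Corollary 4.2.** *Fix any regular schedule with the published step size $\alpha_n=1/n$.*

1. *ABCs almost surely fails to converge to equilibrium on $\Gamma$ under every detector that always accepts the deterministic pair. This includes the chi-squared detector.*
2. *Two-table ABCs with the perfect oracle almost surely fails to converge to equilibrium on $\lambda\Gamma$, for all but countably many $\lambda\in[1/2,1]$.*

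*Proof.* In $\Gamma$, all other pairs always end the game. For them the two updates coincide when $\alpha_n=1/n$, so with one table their verdicts are irrelevant. At the deterministic pair, the chi-squared test compares samples of the same constant and has nothing to reject. This proves part 1. For part 2, Lemma A.2 shows that the oracle is sound. ∎

Part 2 satisfies the hypotheses of the source's convergence theorem and contradicts its conclusion.

### 4.2 Larger Step Sizes

When $n\alpha_n\to\infty$, the lag $d_n=1/\alpha_n$ is a vanishing fraction of the elapsed time. It still limits the rate.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Take a regular schedule with*

$$d_n/\log n\to\infty,\qquad d_n/n\to0,\qquad \tau_n\sqrt{nd_n}\to\infty.$$

*For all but countably many $\lambda\in[1/2,1]$, ABCs with the perfect oracle on $\lambda\Gamma'$ satisfies, with positive probability,*

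$$\liminf_{N\to\infty}\sqrt{N\alpha_N}\;\mathrm{expl}_N\ge c.$$

The proof is in Appendix C. Its idea is that an oscillation of cumulative size $A$ has period of order $A$ and grows by order $d_n$ in each period. Hence $A^2$ grows by order $d_n$ per iteration.

The remaining schedules are already slow in the simplest MDPs.

**Lemma 4.4.** *For every regular schedule and every $N$, there are two-armed bandits on which ABCs with the perfect oracle has, respectively,*

$$\mathbb E\,\mathrm{expl}_N\ge\frac{\sqrt{\alpha_N}}{64}\qquad\text{and}\qquad \mathbb E\,\mathrm{expl}_N\ge\frac14\min\Big\{1,\frac1{N\tau_N}\Big\}.$$

*Proof.* In a bandit, both arms are accepted and updated in every iteration. Let one arm pay $0$, and let the other pay $\Delta=\sqrt{\alpha_N/8}$ plus a fair sign. After $n$ updates, the value of the second arm is $\Delta+Z_n$, where $Z_n$ is a weighted sum of independent signs.

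Its variance obeys $\sigma_n^2=(1-\alpha_n)^2\sigma_{n-1}^2+\alpha_n^2$. Since $\alpha_n$ is nonincreasing, induction gives $\sigma_n^2\ge\alpha_n/2$, and so $\Delta\le\sigma_n/2$ for $1\le n\le N$. We have $\mathbb EZ_n^4\le3\sigma_n^4$. The Paley–Zygmund inequality and symmetry therefore give $\Pr(Z_n\le-\Delta)\ge3/32$. Each of $\pi_1,\dots,\pi_N$ thus gives the worse arm expected probability at least $3/64$, which proves the first bound.

For the second, remove the noise and take $\Delta=\min\{1,1/(N\tau_N)\}$. The log-odds of the better arm stay at most $1$ through iteration $N$, so the worse arm has probability above $1/4$. ∎

### 4.3 The Trade-Off

Let $\mathcal E_{\rm game}(N)$ be the supremum of $\mathbb E\,\mathrm{expl}_N$, for ABCs with the perfect oracle, over games with at most 20 terminal histories and payoffs in $[-6,6]$. Let $\mathcal E_{\rm MDP}(N)\le\mathcal E_{\rm game}(N)$ be the supremum over the MDPs among them.

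**Theorem 4.5.** *Fix a regular schedule. If $n\alpha_n$ is bounded, ABCs with the perfect oracle almost surely fails to converge to equilibrium in some such game. Otherwise there is $c>0$, depending on the schedule, such that for infinitely many $N$,*

$$\mathcal E_{\rm game}(N)\ge\frac c{\sqrt{N\alpha_N}},\qquad \mathcal E_{\rm MDP}(N)\,\mathcal E_{\rm game}(N)\ge\frac c{\sqrt N},\qquad \mathcal E_{\rm game}(N)\ge\frac c{N^{1/4}}.$$

*Proof.* The bounded case follows from Theorem 4.1 and Lemma A.2.

Otherwise $d_N/N\to0$. Suppose that $\mathcal E_{\rm game}(N)=o(\sqrt{d_N/N})$. The two bounds of Lemma 4.4 then force $d_N/\sqrt N\to\infty$ and $\tau_N\sqrt{Nd_N}\to\infty$. Theorem 4.3 applies, and Fatou's lemma gives a contradiction. This proves the first inequality.

Multiplying it by $\mathcal E_{\rm MDP}(N)\ge\sqrt{\alpha_N}/64$ gives the second. The third follows from $\mathcal E_{\rm MDP}\le\mathcal E_{\rm game}$. ∎

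The exponents cannot be improved on these instances, as Appendix D shows.

**Proposition 4.6.** *Let $0<\omega<1$, $\alpha_n=n^{-\omega}$ and $\tau_n=n^{-(1+\omega)/2}$. On $\Gamma'$, with only the deterministic pair accepted, $\mathbb E\,\mathrm{expl}_N=O(1/\sqrt{N\alpha_N})$. On two-armed bandits with bounded rewards, $\mathbb E\,\mathrm{expl}_N=O(\sqrt{\alpha_N}+1/\sqrt{N\alpha_N})$. For $\omega=1/2$, both are $O(N^{-1/4})$.*

## 5 Conclusion

Child stationarity does not justify a Q-learning update, even on a deterministic transition. Better detection cannot help, because the harmful verdict is correct. Within regular schedules, ABCs must either fail to converge or accept a worst-case rate no better than $N^{-1/4}$.

Our results have several limitations. Theorem 4.1 gives constant exploitability infinitely often, rather than at all large times. The probability in Theorem 4.3 depends on the schedule and may be small. We do not prove that any tuning attains $N^{-1/4}$ in all games. We also do not cover the source's experimental variant with separate temperatures for stationary and nonstationary infostates.

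Finally, these bounds concern the ABCs update. Other algorithms attain $\tilde O(N^{-1/2})$ from sampled trajectories (Bai et al., 2022).

## A The Perfect Oracle

The oracle could accept a nonstationary pair through an exact coincidence. The dominant choices at $I_0$ and $J_0$ let us rule this out.

**Lemma A.1.** *Fix a schedule. For all but countably many $\lambda\in[1/2,1]$, the following holds in every run on $\lambda\Gamma$ or $\lambda\Gamma'$, with one table or two. If $N\ge2$ and $y^0_n>0$ for all $\lfloor N/2\rfloor<n\le N$, then the oracle at time $N$ rejects all of player 1's pairs except the deterministic one. The same holds with $x^0_n$ and all of player 2's pairs.*

*Proof.* After such a pair of player 1, the probability that the transition ends the game with $(j,b)=(0,+1)$ is a fixed positive multiple of $1+y^0$. Acceptance therefore requires the two half-averages of $y^0$ to agree.

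Fix $N$ and one of the finitely many records of samples and verdicts up to that time. Along this record all values are proportional to $\lambda$, so $y^0_n=\tanh(\lambda c_n)$ for constants $c_n$, with $c_1=0$. If $c_n>0$ throughout the second half, the second half-average minus the first is analytic in $\lambda$ and has a positive limit as $\lambda\to\infty$. It thus has finitely many zeros in $[1/2,1]$. Exclude these zeros for all $N$ and all records.

For player 2, use the probability $(1+x^0)/4$ that the history has $(i,a)=(0,+1)$. ∎

**Lemma A.2.** *For these $\lambda$, if $\alpha_n\to0$, the perfect oracle is sound on $\lambda\Gamma$, with one table or two.*

*Proof.* The deterministic pair is always accepted.

The two actions at $J_0$ receive the same verdict and are evaluated at the same history. The sampled advantage of $b=+1$ is $2\lambda$ if $i=0$, and $0$ otherwise. By the conditional Borel–Cantelli lemma, a table that is in force infinitely often receives infinitely many positive samples. Step sizes are eventually below one, so $y^0_n>0$ for all large $n$.

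By Lemma A.1, player 1's other pairs are eventually always rejected. The difference $Q(I_0,+1)-Q(I_0,-1)$ is then a running average of samples with conditional mean $\lambda$, so it tends to $\lambda$. Hence $x^0_n>0$ eventually, and player 2's pairs are eventually always rejected too. ∎

## B Proof of Theorem 4.1

Constants $C$ and those in $O(\cdot)$ depend only on $K$. We choose $\delta\le1/10$ small and $B\ge1$ large, also depending only on $K$. All values are convex combinations of rewards and zeros, so they lie in $[-6,6]$.

If $n\tau_n\le B$ for all $n$, the dominated action at $I_0$ always has probability at least $1/(1+e^{12B})$, and (1) finishes the proof. Assume from now on that $\sup_n n\tau_n>B$.

A run with a sound detector agrees, for some $n'$, with the run in which only the deterministic pair is accepted after iteration $n'$. There are countably many $n'$, so we may assume that the verdicts have this form.

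### B.1 The Dynamics

At the start of iteration $n$, write

$$z=Q(I_1,+1),\quad u=Q(I_1,-1),\quad w=Q(I'),$$
$$S=\tfrac12(z-u),\quad X=\tfrac12\big(Q(J_1,-1)-Q(J_1,+1)\big).$$

With $\beta_I=\tau_nm(I_1)$ and $\beta_J=\tau_nm(J_1)$, the policies are

$$x=\tanh(\beta_IS),\qquad g:=-y=\tanh(\beta_JX).$$

A visit to $J_1$ averages into $X$ a sample $\zeta$, equal to $2(a+2)$ if $i=1$ and to $-4$ if $i=0$. This sample has mean $x$ and second moment at least $10$.

Let $\mathbb E_n$ condition on the past, and let $\mathcal DF=n\,\mathbb E_n[F_{n+1}-F_n]$. Put $\rho=1-\epsilon_n$ and

$$\kappa_I=\frac n{2(m(I_1)+1)},\qquad \kappa_J=\frac n{2(m(J_1)+1)},\qquad \kappa'=\frac n{4(m(I')+1)}.$$

The infostate $I'$ is visited with probability $(1+\rho x)/4$. Therefore

$$\begin{aligned}
\mathcal DX&=\kappa_J(x-X),&\mathcal Du&=\kappa_I(y-u),\\
\mathcal Dz&=k(w-z),&\mathcal Dw&=\kappa'(1+\rho x)(3y-w),
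\end{aligned}\tag{2}$$

where $k=n\alpha_{m(I_1)+1}/2\in[\kappa_I,K\kappa_I]$.

Let $B_n=n\min\{\tau_n,1\}$ if $\tau_n$ is nonincreasing, and $B_n=n\min\{\lim_t\tau_t,1\}$ otherwise. Both $B_n$ and $n/B_n$ are nondecreasing. For large $n$ we have $B\le B_n\le(1+o(1))n\tau_n$. For every $n$, either $B_n\ge n\tau_n$ or $B_n=n$.

When $n$ is large and the three $\kappa$'s are within $\delta$ of $1$,

$$B_n/3\le\beta_I,\beta_J\le n\tau_n,\qquad \beta_I/\beta_J=1+O(\delta).$$

Moreover, each of $X,S,z,u,w$ then moves by at most $L/n$ in one iteration, for some $L=L(K)\ge1$. Call iteration $n$ *quiet* if, in addition, $|X|,|z|,|u|,|w|\le\delta$.

**Lemma B.1.** *There is $c=c(K,\delta)>0$ such that, almost surely on $\{\limsup_N\mathrm{expl}_N<c\}$, all large iterations are quiet.*

*Proof.* By (1), eventually $|\bar x_n|,|\bar y_n|\le2c$. The strong law for bounded martingale differences gives

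$$m(I_1)/n\to\tfrac12,\qquad m(J_1)/n\to\tfrac12,\qquad X_n-\bar x_n\to0,\qquad u_n-\bar y_n\to0.$$

Since $\epsilon_n$ converges, it also gives $m(I')/n=(1+\rho\bar x_n)/4+o(1)$. For small $c$, the conditions on the $\kappa$'s therefore hold eventually, and $|X|,|u|\le3c$.

Fix a small $\sigma>0$. If $|S_n|\ge\sigma$, then throughout $[n,(1+\sigma/(2L))n]$ the variable $S$ keeps its sign and has magnitude at least $\sigma/2$. The sum of $x_t$ over this window then has magnitude at least $(\sigma n/(2L))\tanh(\sigma/6)$. The bound on $\bar x$ limits that sum to $6cn$. So if $c$ is small in terms of $\sigma$, eventually $|S|<\sigma$ and $|z|\le3\sigma$.

If $|w_n|>\delta$, then throughout $[n,(1+\delta/(2L))n]$ the variable $w$ keeps its sign and has magnitude at least $\delta/2$. For large $n$ this window contains at least $\delta n/(5L)$ visits to $I_1$. Provided that $3\sigma\le\delta/4$, each visit moves $z$ in the same direction by at least $\delta/(8n)$. The total movement is at least $\delta^2/(40L)$. For small $\sigma$ this exceeds $6\sigma$, a contradiction. ∎

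### B.2 A Quantity That Must Grow

Define

$$D=w-3u,\qquad R=z^2+D^2,\qquad P=Sx+Xg\ge0,$$
$$F=XS+X^2/10,\qquad \mu=1/B_n.$$

**Lemma B.2.** *There are $\Lambda,M>0$ and a choice of $\delta$ and $B$, all depending only on $K$, such that*

$$v_n=n\big[F+\Lambda\mu(z^2-MD^2)\big]$$

*has the following property. At every large quiet iteration, its drift $e_n=\mathbb E_n[v_{n+1}-v_n]$ satisfies*

$$e_n\ge\frac1{2n},\qquad e_n\ge\frac{2v_n}n,\qquad \mathrm{Var}_n(v_{n+1})\le Ce_n.$$

*Proof.* Let $\eta=\delta+1/B$. We use four estimates:

$$S^2+X^2\le C\eta P,\tag{3}$$
$$\mu(x^2+g^2)\le P+2/n,\tag{4}$$
$$|Xx|\le(1+O(\delta))P,\tag{5}$$
$$|X|h\le P/20+120\mu h^2\qquad(0\le h\le1/40).\tag{6}$$

- For (3), use $\tanh t\ge t/(1+t)$ for $t\ge0$. It gives $S^2\le(|S|+1/\beta_I)Sx$, and similarly for $X$.
- For (4), use $x^2\le\beta_ISx$ and $g^2\le\beta_JXg$ when $B_n\ge n\tau_n$. Otherwise $\mu=1/n$.
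- For (5), if $|X|\le|S|$ then $|Xx|\le Sx$. Otherwise $|x|\le\tanh(\beta_I|X|)\le(1+O(\delta))|g|$ by concavity.
- For (6), if $|g|\ge20h$ then $|X|h\le P/20$. Otherwise $|g|\le1/2$, and so $\beta_J|X|\le2|g|\le40h$.

**The drift of $F$.** The two traversals are conditionally independent, so

$$\mathcal D(XS)=S\,\mathcal DX+X\,\mathcal DS+(\mathcal DX)(\mathcal DS)/n.$$

By (2), $\mathcal DS=\kappa_Ig/2+O(|S|+\sqrt R)$. The last term above is therefore at least $-(1/2+O(\delta))/n$. The second moment of $\zeta$ gives

$$\mathcal D(X^2)\ge2X\,\mathcal DX+(20-O(\delta))/n.$$

Combining these with (3) and (5),

$$\mathcal DF\ge\big(\tfrac12-\tfrac15-O(\eta)\big)P-C|X|\sqrt R+\big(\tfrac32-O(\delta)\big)/n.$$

Apply (6) with $h=C\sqrt R=O(\delta)$. For small $\eta$ and some $C_1=C_1(K)>0$,

$$\mathcal DF\ge P/5-C_1\mu R+1/n.\tag{7}$$

**The drift of $z^2$.** We have $\mathcal Dz=k(2z-6S+D)$ with $0.9\le k\le2K$. Hence, for some $C_2=C_2(K)$,

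$$\mathcal D(z^2)\ge2z\,\mathcal Dz\ge k(3z^2-72S^2-2D^2)\ge\tfrac52z^2-C_2(S^2+D^2).\tag{8}$$

**The drift of $D^2$.** By (2),

$$\begin{aligned}\mathcal DD&=-D+\big(\kappa'(1+\rho x)-1\big)(3y-w)-3(\kappa_I-1)(y-u)\\&=-D+O\big((\delta+|x|)(|g|+|S|+\sqrt R)\big).\end{aligned}$$

Since $|D|\le4\delta$ and $D$ moves by $O(1/n)$,

$$\mathcal D(D^2)\le-2D^2+C\delta(x^2+g^2+S^2+R)+C/n.\tag{9}$$

**Combining the drifts.** The weight $n\mu=n/B_n$ is nondecreasing and grows by a factor of at most $1+1/n$ per iteration. Therefore

$$e_n\ge F+(1+\tfrac1n)\mathcal DF+\Lambda\mu\Big[\mathcal D(z^2)-M\big(D^2+(1+\tfrac1n)\mathcal D(D^2)\big)\Big].$$

Take $M=C_2+3$ and $\Lambda=8C_1$. Substituting (7)–(9) and bounding the error terms by (3) and (4) gives

$$e_n\ge P/5+\tfrac94\Lambda\mu R+1/n-C\eta\,(P+\mu R+1/n).$$

For small $\eta$, it follows that

$$e_n\ge P/10+2\Lambda\mu R+1/(2n).\tag{10}$$

By (3) we may also assume $|F|\le P/20$. Then $v_n/n\le P/20+\Lambda\mu R\le e_n/2$.

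Finally, $v_{n+1}$ differs from a quantity known at time $n$ by $O(|S|+|X|+\mu\sqrt R+1/n)$. The variance bound follows from (3) and (10). ∎

### B.3 Completing the Proof

Fix a large $n_0$, and stop the process at the first iteration from $n_0$ on that is not quiet. Write the stopped process as $v_n=v_{n_0}+E_n+W_n$, where $E_n$ is the sum of the drifts and $W_n$ is a square-integrable martingale. By Lemma B.2, its predictable quadratic variation satisfies $\langle W\rangle_n\le CE_n$.

Almost surely, such a martingale converges on $\{\langle W\rangle_\infty<\infty\}$ and is $o(\langle W\rangle_n)$ on the complement (Williams, 1991, §§12.13–12.14).

On the event that the process never stops, $E_n\to\infty$, because $e_n\ge1/(2n)$. Hence $v_n/E_n\to1$ almost surely on this event. For all large $n$, then,

$$E_{n+1}-E_n\ge\frac{2v_n}n\ge\frac{3E_n}{2n}.$$

So $E_n$, and with it $v_n$, grows at least like $n^{3/2}$. But $v_n=O(n)$ at quiet iterations. The event therefore has probability zero.

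Taking the union over $n_0$ and applying Lemma B.1 proves the theorem. ∎

## C Proof of Theorem 4.3

Choose $\lambda$ as in Lemma A.1 and absorb it into $\tau_n$. This changes exploitability by a factor of at most two. We analyze the run on $\Gamma'$ in which, from iteration 3 on, only the deterministic pair is accepted. We will construct an event on which the oracle gives exactly these verdicts.

### C.1 Cumulative Values

Let $\mathcal X$ be the sum of the samples $\zeta$ at $J_1$. Let $\mathcal Y$ be half the difference between the total rewards sampled after $(I_1,+1)$ and after $(I_1,-1)$. In this appendix, put

$$m=m(I')=m(I''),\qquad z=Q(I'),\qquad w=Q(I''),\qquad U=m(w-z).$$

Since $(I_1,+1)$ is rejected, it is always expanded, and the long route is visited with probability $1/4$ per iteration. The corrected targets that the long route contributes to $Q(I_1,+1)$ telescope to $mz$, whereas its rewards sum to $mw$. Therefore

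$$\begin{aligned}x_n&=\tanh\big(\tau_n(\mathcal Y_n-U_n/2)\big),&\mathbb E_n[\mathcal X_{n+1}-\mathcal X_n]&=x_n/2,\\ y_n&=-\tanh(\tau_n\mathcal X_n),&\mathbb E_n[\mathcal Y_{n+1}-\mathcal Y_n]&=y_n/2.\end{aligned}\tag{11}$$

The increments of $\mathcal X$ and $\mathcal Y$ have magnitude at most $6$ and $4$, respectively. At visit $m+1\ge2$ to the long route, with reward $\xi$ of mean $3y$,

$$U\leftarrow\phi_mU+\xi-w,\qquad \phi_m=(1+1/m)(1-\alpha_{m+1}).\tag{12}$$

Since $m\alpha_m\to\infty$, for large $m$ we have $1-\alpha_{m+1}\le\phi_m\le1-\alpha_{m+1}/2$.

Define the energy

$$H_n=G_n(\mathcal X_n)+G_n(\mathcal Y_n),\qquad G_n(v)=\tau_n^{-1}\log(2\cosh\tau_nv).$$

We have $0\le G_n(v)-|v|\le(\log2)/\tau_n$, and the derivative of $G$ with respect to $1/\tau$ lies in $[0,\log2]$. As $\tau_n$ is monotone, changes of temperature lower $H$ by at most $2\log2/\tau_1$ in total.

By convexity and (11), for $s<n$,

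$$H_n\ge H_s+\sum_{s\le t<n}\gamma_t+\sum_{s\le t<n}\nu_t-\frac{2\log2}{\tau_1},\tag{13}$$

where the $\nu_t$ are bounded martingale differences and

$$\gamma_t=\frac{y_t}2\Big[\tanh(\tau_t\mathcal Y_t)-\tanh\big(\tau_t(\mathcal Y_t-U_t/2)\big)\Big].$$

### C.2 An Event of Positive Probability

Fix a large $n_0$ and prescribe the samples before iteration $n_0$ as follows.

- Player 1's traversals alternate between $i=0$ and $i=1$, starting with $0$. They take the long route when possible and always sample $(j,b)=(0,+1)$.
- Player 2's first traversal samples $i=j=0$. The others sample $i=j=1$ and $a=+1$.

This has positive probability. Iterations 1 and 2 contain only first visits, with zero values on the long route, so their verdicts do not affect (11). At time $n_0$ we have $\mathcal X=6(n_0-2)$, $\mathcal Y=w=U=0$ and $m=n_0/2+O(1)$.

Now consider the following bounded martingale differences:

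- $\nu_t$;
- the centered increments of $\mathcal X$, $\mathcal Y$, $m$ and $mw$;
- the centered increments of the cumulative advantage of $+1$ at $I_0$;
- $\xi-3y$ on visits to the long route.

By Azuma's inequality and a union bound, there is a constant $C$ such that, with conditional probability at least $1/2$, each of their sums over every interval $[s,n)$ with $s\ge n_0$ has magnitude at most $C\sqrt{(n-s)\log n}$.

We work on this event. Terms written $o(\cdot)$ are uniform over $n\ge n_0$ as $n_0\to\infty$.

For large $n_0$ we have $m\ge n/5$ and $mw=\frac32\mathcal Y+o(n)$ at all $n\ge n_0$. The advantages at $I_0$ and $J_0$ are positive from iteration 2 on. Indeed, the former has reached $n_0-O(1)$ and has drift $1/2$, and the latter never decreases. By Lemma A.1 and induction, the oracle gives the assumed verdicts.

**Lemma C.1.** *For $n\ge n_0$, $|U_n|\le24d_n$. Suppose also that the $\lceil100d_n\rceil$ iterations before $n$ come after $n_0$, and that throughout them $\sigma y\ge1/2$ and $|w|\le1/2$ for a fixed sign $\sigma$. Then $\sigma U_n\ge d_n/10$.*

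*Proof.* The first claim follows from (12) by induction, since $|\xi-w|\le12$ and $d_m$ is nondecreasing.

Because $d_n/\log n\to\infty$, the window contains at least $20d_n$ visits to the long route. At these visits $n/6\le m+1\le n$, so $1/d_n\le\alpha_{m+1}\le6/d_n$.

Unroll (12) over the window. The initial value contributes at most $24e^{-10}d_n$ in magnitude. The terms $\sigma(3y-w)$ are at least $1$, and their weights sum to at least $(1-e^{-120})d_n/6$. The weights are monotone and lie in $[0,1]$, so summation by parts bounds the contribution of $\xi-3y$ by $O(\sqrt{d_n\log n})=o(d_n)$. The second claim follows. ∎

### C.3 The Oscillation Persists

Let $A_n=\theta\sqrt{nd_n}$, where $\theta>0$ is a small absolute constant chosen below. Regularity gives $A_n\le A_{2n}\le2A_n$. By hypothesis, $A_n=o(n)$, while $d_n$, $1/\tau_n$ and $\sqrt{n\log n}$ are all $o(A_n)$.

**Lemma C.2.** *For large $n_0$, $H_n\ge A_n$ for all $n\ge n_0$.*

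*Proof.* Suppose that the inequality first fails at $n^*$. Let $n\in[n_0,n^*)$ be the last time at which $H_n\ge5A_n$. The initial value of $\mathcal X$ shows that $n$ exists and that $n\ge\lfloor3n_0/2\rfloor$. In particular, the windows of Lemma C.1 used below come after $n_0$.

Write $A=A_n$ and $d=d_n$. For $n<t<n^*$ with $t\le2n$,

$$A\le H_t<10A.\tag{14}$$

**Step 1: losses are negligible.** Consider such a $t$. If $|\mathcal Y_t|>A/2$, then $|U_t|\le48d=o(A)$ gives

$$|\gamma_t|\le C\tau_td\,e^{-\tau_tA/2}=o(d/A),$$

because $\tau_tA\to\infty$.

If $|\mathcal Y_t|\le A/2$, then $|\mathcal X_t|\ge A/2-o(A)$. Throughout the preceding $\lceil100d_t\rceil$ iterations, $\mathcal X$ keeps its sign, $|\mathcal X|\ge A/3$ and $w=o(1)$. Lemma C.1 applies with $\sigma=-\operatorname{sgn}\mathcal X_t$, and it gives

$$\gamma_t\ge\tfrac14\psi_t(\sigma\mathcal Y_t)\ge0,\qquad \psi_t(v)=\tanh(\tau_tv)-\tanh\big(\tau_t(v-d/20)\big).\tag{15}$$

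The negative terms $\gamma_t$ thus total $o(nd/A)=o(A)$. By (13), $H_{\min\{n^*,2n\}}\ge5A-o(A)>A_{2n}$. Hence $n^*>2n$, and (14) holds on all of $(n,2n]$.

**Step 2: crossings are frequent.** We claim that every block of $\lceil100A\rceil$ iterations in $(n,2n]$ contains a time with $\mathcal Y>A/2$ and a time with $\mathcal Y<-A/2$.

Otherwise, take offending blocks with $n_0\to\infty$, and divide both time and $(\mathcal X,\mathcal Y)$ by $A$. The interpolated paths are bounded and uniformly Lipschitz, so a subsequence converges uniformly to a path $(p,q)$ on $[0,100]$. By (14), $1\le|p|+|q|\le10$. By (11) and the martingale bounds,

$$p'=\tfrac12\operatorname{sgn}q\quad\text{where }q\ne0,\qquad q'=-\tfrac12\operatorname{sgn}p\quad\text{where }p\ne0.$$

This path crosses the axes transversally. It circles a diamond $|p|+|q|=\text{const}$ with period at most $80$. It therefore reaches both $q\ge1$ and $q\le-1$, a contradiction.

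**Step 3: each crossing adds energy.** Put $\ell=d/20$ if the sequence $\tau$ is nondecreasing. Otherwise put $\ell=\max\{d/20,1/\tau_n\}$, and note that $\tau_n/2\le\tau_t\le\tau_n$ on $[n,2n]$. In both cases $\ell\to\infty$ and $\ell=o(A)$.

We claim that $\psi_t(v)\ge c_1d/\ell$ for $v\in[0,\ell]$, with $c_1>0$ absolute.

- If $\ell=d/20$, then $\tau_t\ell\ge1/2$, and $\psi_t(v)=\tanh(\tau_tv)+\tanh(\tau_t(\ell-v))\ge\tanh(1/4)$.
- Otherwise both arguments of $\tanh$ in (15) lie in $[-1,1]$, and $\psi_t(v)\ge\operatorname{sech}^2(1)\,d/(40\ell)$.

While $\mathcal Y$ crosses $[-A/2,A/2]$, the sign $\sigma$ is constant. Since $\mathcal Y$ moves by at most $4$ per iteration, $\sigma\mathcal Y$ lies in $[0,\ell]$ for at least $\ell/5$ iterations. By (15), each crossing contributes at least $c_1d/20$ to $\sum_t\gamma_t$.

There are at least $n/(200A)$ disjoint blocks. By (13) and Step 1,

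$$H_{2n}\ge\frac{c_1nd}{4000A}-o(A)=\Big(\frac{c_1}{4000\,\theta^2}-o(1)\Big)A.$$

For a small absolute $\theta$, this contradicts (14). ∎

Now fix $n_0$ and let $N\to\infty$. By (11),

$$N\bar x_N=2\mathcal X_{N+1}+o(A_N),\qquad N\bar y_N=2\mathcal Y_{N+1}+o(A_N).$$

Equation (1) and Lemma C.2 give

$$\mathrm{expl}_N\ge\frac{H_{N+1}-o(A_N)}N\ge\frac{\theta-o(1)}{\sqrt{N\alpha_N}}.$$

This proves Theorem 4.3 with $c=\theta/2$. ∎

## D Proof of Proposition 4.6

On $\Gamma'$, equation (12) gives $|U_n|=O(d_n)$ in every run, so $|\gamma_n|=O(\tau_nd_n)$. Since $G_n''\le\tau_n$, Taylor's theorem and (11) yield

$$\mathbb EH_{N+1}=O\Big(\frac1{\tau_{N+1}}+\sum_{n\le N}\tau_n(d_n+1)\Big)=O\big(N^{(1+\omega)/2}\big).$$

The sums $N\bar x_N$ and $N\bar y_N$ differ from $2\mathcal X_{N+1}$ and $2\mathcal Y_{N+1}$ by $O(\sqrt N)$ in expectation.

The cumulative advantages at $I_0$ and $J_0$ have drift $1/2$, so they exceed $n/4$ except with probability $e^{-\Omega(n)}$. Each dominated action therefore has expected probability at most $e^{-\Omega(n)}+e^{-n\tau_n/4}$, which is summable. The first bound now follows from (1).

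In a bandit, each value after $n$ updates is a weighted average of independent rewards. Every weight is at most $\alpha_n$, because $\alpha_t(1-\alpha_{t+1})\le\alpha_{t+1}$. Its expected error is thus $O(\sqrt{\alpha_n})$. The next softmax policy loses at most twice the larger of the two errors, plus $(\log2)/(n\tau_{n+1})$. Averaging over $n<N$ gives the second bound. ∎
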